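\documentclass[a4paper, oneside, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[a4paper]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bX}{\overline{X}}
\newcommand{\bY}{\overline{Y}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1 \rangle}
\DeclareMathOperator{\dv}{div}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{asm}{Assumption}

\title[Spring couplings without change of measure]{Arbitrarily short look-ahead synchronises dissipative SDEs with additive noise: spring couplings without change of measure}
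\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{anticipating coupling, backward uniqueness, invariant measure, measure-preserving transformation, MLMC method}
\subjclass[2020]{60H10, 60H07, 60H35, 65C05}

\begin{document}

\begin{abstract}
Spring couplings keep two trajectories of a non-contractive SDE together, at the price of Radon--Nikodym weights whose variance grows in time. We show that no weights are needed if the spring may see the noise a time $\tau$ ahead, and that every $\tau>0$ is enough. We consider SDEs on $\R^d$ with unit additive noise and a dissipative drift with bounded first and second derivatives. For all $\tau>0$ and $2\le q<\infty$, there is a transformation of the noise that preserves Wiener measure, has look-ahead $\tau$, and makes two solutions approach each other exponentially in $L^q$, with a bound locally proportional to their initial distance. It uses a bounded number of plane rotations and reflections per unit time. To first order in the initial distance, look-ahead $\tau$ even attains the Wasserstein distance between the transition laws. Both statements fail at $\tau=0$ for a double well. The proof rests on backward uniqueness for the Kolmogorov equation.

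If the third derivatives of the drift are also bounded, the coupling gives the order 1.5 It\^o--Taylor scheme a multilevel variance $\cO(h^3)$ for Lipschitz payoffs, uniformly in time. The rotations are obtained by duality, and we do not quantify their number or the constants.
\end{abstract}

\maketitle

\section{Introduction}

We study couplings of exact and numerical solutions of the stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
\mathrm{d}X_t=a(X_t)\dd t+\mathrm{d}W_t,\qquad X_0=x\in\R^d.
\end{equation}
Here $W$ is a standard $d$-dimensional Brownian motion. The drift $a$ is dissipative and has bounded first and second derivatives, but it need not be contractive or a gradient. The law of $X_t$ then forgets $x$ and tends to an invariant measure $\pi$, while two trajectories driven by the same noise may separate exponentially fast.

The main result is that this separation can be removed by rearranging the noise without changing its law. The rearrangement up to time $t$ only needs the noise up to time $t+\tau$, where $\tau>0$ is arbitrary. In particular, $\tau$ may be far shorter than the mixing time, or than any other time scale of the drift. For each $2\le q<\infty$, we prove the following.
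\begin{itemize}
\item To first order in the distance between the starting points, look-ahead $\tau$ attains the $L^q$-Wasserstein distance between the laws at time $T$. Knowing the entire future is no better (Theorem~\ref{thm:first}).
\item One transformation with look-ahead $\tau$, given by a finite formula, synchronises two solutions exponentially fast in $L^q$ (Theorem~\ref{thm:sync}).
\item Both statements can fail without look-ahead (Theorem~\ref{thm:zero}). The threshold is therefore exactly $\tau=0$.
\item Under the same transformation, one-step schemes with bounded moments keep their finite-time strong order for all time (Theorem~\ref{thm:strong}).
\end{itemize}

The question comes from the multilevel Monte Carlo (MLMC) method \cite{Giles}, which needs a fine and a coarse trajectory that stay close. For contractive drifts, common noise achieves this, and $\int\varPhi\dd\pi$ can be computed with mean square error $\epsilon^2$ at cost $\cO(\epsilon^{-2})$ \cite{GMSVZ}. For non-contractive drifts, Fang and Giles \cite{FG} joined the trajectories by a spring and corrected their laws by Girsanov weights. Hoel and Ragunathan \cite{HR}, whose paper is our starting point, carried this over to the order 1.5 It\^o--Taylor scheme. For Lipschitz payoffs they bound the level variance at time $t$ by $\cO(th^3)$, when $h\lesssim(t\log t)^{-1/2}$. Their costs are $\cO(\epsilon^{-2}|\log\epsilon|^{3/2}(\log|\log\epsilon|)^{1/2})$ for Lipschitz payoffs and $\cO(\epsilon^{-2}|\log\epsilon|^{5/3+\xi})$ for indicators. Both the factor $t$ and the restriction on $h$ come from the weights. Our spring has weight one, and the logarithms disappear (Theorem~\ref{thm:mlmc}).

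Reflection couplings need no weights. They give contraction in the $L^1$-Wasserstein distance \cite{Eberle}, and related couplings have been used for MLMC \cite{MMS}. However, they let nearby trajectories separate with small probability, which loses order in $L^q$ for $q>1$. Wasserstein contraction for $q>1$ is known at high diffusivity \cite{Mon1}, under criteria based on common noise \cite{Mon2}, and for a class of Langevin diffusions at every temperature \cite{Lang}. The last result concerns the laws at a fixed time. Our Lemma~\ref{lem:grad} is a weighted estimate of the same kind. What we add is that such contraction is realised by almost causal, finite operations on the noise, which preserve the law of every discretisation exactly.

In one dimension, common noise is optimal among non-anticipating couplings \cite{BT,BKR}, and Theorem~\ref{thm:zero} is a simple consequence of this fact. Finite look-ahead was used in \cite{BK} to couple the Kolmogorov diffusion, and couplings that are causal up to a delay appear in \cite{BBPSZ}. We know of no earlier result in which an arbitrarily short look-ahead recovers the unconstrained first-order transport cost.

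Several ingredients of the proof are borrowed. These are the compensation of an initial perturbation by an anticipating variation of the noise \cite{HM}, divergence-free fields and closed forms on Wiener space \cite{HUZ,Shi}, the duality between gradient and Wasserstein bounds \cite{Kuw}, and the weak Harris argument \cite{HMS}. The new step concerns overlapping time windows. A linear functional that cannot be influenced by rearranging one short window depends on that window only through the endpoint of the solution. When the windows overlap, backward uniqueness propagates this property over the whole time interval.

Section~\ref{sec:method} gives the assumptions and the coupling. Section~\ref{sec:results} states the results, Section~\ref{sec:conclusion} discusses their limits, and Section~\ref{sec:proofs} contains the proofs.

\section{Notation and the measure-preserving coupling}\label{sec:method}

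\subsection{Notation and assumptions}

We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|_m$ for the $L^m(\Prob)$-norm, and $\Lambda(x)=(1+|x|^2)^{1/2}$. Throughout, $2\le q<\infty$ and $p=q/(q-1)$. The following two assumptions are always in force.

\begin{asm}[Regularity]\label{asm:reg}
The drift is $C^2$, and $Da$ and $D^2a$ are bounded. We put $L=\sup|Da|$.
\end{asm}

\begin{asm}[Dissipativity]\label{asm:dis}
There are $\alpha,\beta>0$ such that $\ip{x,a(x)}\le-\alpha|x|^2+\beta$ for all $x$.
\end{asm}

For a continuous path $w$ with $w_0=0$, let $X_t(x,w)$ solve $X_t=x+\int_0^ta(X_s)\dd s+w_t$, and write $X_t(x)=X_t(x,W)$. Let $J_{s,t}$ solve $\partial_tJ_{s,t}=Da(X_t)J_{s,t}$ with $J_{s,s}=I$. Then $|J_{s,t}|\le e^{L(t-s)}$. We put $J_t=J_{0,t}$.

Let $H$ be the Cameron--Martin space, with $|u|_H^2=\int|\dot u_s|^2\dd s$. The derivative of the solution in the direction $u\in H$ is $\partial_uX_t=\int_0^tJ_{s,t}\dot u_s\dd s$. By Assumption~\ref{asm:reg} and Gronwall's inequality,
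\begin{equation}\label{eq:taylor}
|X_T(x+z,w+u)-X_T(x,w)-J_Tz-\partial_uX_T|\le C_T(|z|+|u|_H)^2 .
\end{equation}

Let $\cA=\frac12\Delta+a\cdot\nabla$ be the generator and $P_t$ the semigroup. We use three standard facts. First, $\cA\Lambda\le-\alpha\Lambda+C$ and $|\nabla\Lambda|\le1$, so It\^o's formula gives
\begin{equation}\label{eq:mom}
\|\Lambda(X_t(x))\|_m\le e^{-\alpha t}\Lambda(x)+C_m,\qquad m\ge1,\ t\ge0.
\end{equation}
Second, $P_t(x,\cdot)$ has a density $\rho_t(x,y)$ with two-sided Gaussian bounds \cite[Theorem~1.2]{MPZ}. We only need that $\rho_1$ is bounded, and that $\rho$ is bounded above and away from zero on compact subsets of $(0,\infty)\times\R^{2d}$. Third, by Harris' theorem (see \cite{MSH}), there is $\lambda_*>0$ such that
\begin{equation}\label{eq:mix}
\|P_t(x,\cdot)-\pi\|_{\mathrm{TV}}\le C\Lambda(x)^2e^{-\lambda_*t}.
\end{equation}
The measure $\pi$ has all moments and a bounded density.

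A Borel bijection $\Psi$ of path space has \emph{look-ahead $\tau$} if, for every $t$, the restrictions of both $\Psi w$ and $\Psi^{-1}w$ to $[0,t]$ are determined by the restriction of $w$ to $[0,t+\tau]$.

\subsection{The measure-preserving coupling}

Fix $\tau>0$, an integer block length $T\ge1$, and a power of two $\sigma\le\min(\tau,1)/4$. Put $t_k=k\sigma$. The \emph{windows} are the overlapping intervals $I_k=[t_{k-2},t_k]$, $2\le k\le T/\sigma$.

\subsubsection*{Twists}
Choose a window $I_k$ and a finite partition of $[0,t_k]$ by dyadic rationals, one of which is $t_{k-2}$. Let $\xi_1,\dots,\xi_N$ be the components of the increments of $w$ on this partition, normalised to unit variance. Then $\xi_l=\int\ip{\dot e_l,\mathrm{d}w}$ for orthonormal, piecewise linear $e_l\in H$. Let $U_l\in(0,1)$ be the image of $\xi_l$ under the standard normal distribution function, and let $\varphi$ be the standard normal density.

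Choose indices $i\ne j$ whose increments lie in $I_k$. Choose a function $\psi\in C_c^\infty((0,1)^N)$ of the form
\begin{equation}\label{eq:stream}
\psi(U)=g\big((U_i-o_i)^2+(U_j-o_j)^2\big)\,\chi\big((U_l)_{l\ne i,j}\big),
\end{equation}
with $g$ and $\chi$ smooth. The time-$s$ flow of $\dot U_i=\partial_{U_j}\psi$, $\dot U_j=-\partial_{U_i}\psi$ is explicit: it rotates $(U_i,U_j)$ about $(o_i,o_j)$ by the angle $-2sg'\chi$. Let $\xi_i^s,\xi_j^s$ be the resulting Gaussian coordinates. We call
\[
\cR^sw=w+(\xi_i^s-\xi_i)e_i+(\xi_j^s-\xi_j)e_j
\]
a \emph{twist in the window $I_k$}. The rotation preserves Lebesgue measure on the cube, and $\xi$ is independent of $W-\sum_l\xi_le_l$. Hence $\cR^s$ preserves Wiener measure. It is the flow of the bounded Lipschitz vector field
\begin{equation}\label{eq:gen}
u_\psi=\frac{(\partial_{\xi_j}\psi)\,e_i-(\partial_{\xi_i}\psi)\,e_j}{\varphi(\xi_i)\varphi(\xi_j)} .
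\end{equation}
Let $\cU$ be the linear span of these fields over all twists in all windows. For twists $\cR_1,\dots,\cR_m$ with fields $u_1,\dots,u_m$, we have, uniformly in $w$,
\begin{equation}\label{eq:comp}
\Big|\cR_m^{s_m}\circ\dots\circ\cR_1^{s_1}w-w-\sum_ls_lu_l(w)\Big|_H\le C\sum_ls_l^2 .
\end{equation}

We always apply the twists in windows with even $k$ first. \emph{The composition then has look-ahead $\tau$, however many twists it contains.} To see this, note that for every even $k$, a twist in an even window determines its output on $[0,t_k]$ from its input on $[0,t_k]$. This property survives composition and inversion, so the even twists together have look-ahead $2\sigma$. The same holds for the odd twists, and $4\sigma\le\tau$.

\subsubsection*{The map on one block}
For $x\ne y$ and a dyadic time $s_0\in(0,1)$, define the \emph{mirror}
\[
(\Sigma_{x,y}w)_t=w_t-2\ip{w_{t\wedge s_0},\mathbf n}\mathbf n,\qquad \mathbf n=\frac{y-x}{|y-x|}.
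\]
It preserves Wiener measure and has look-ahead $0$. Given $\delta,\eta\in(0,1]$ and $\nu,R\ge1$, put
\[
c_1(x,y)=\delta^{-1}|x-y|\big(\Lambda(x)^\nu+\Lambda(y)^\nu\big),\qquad
c_2(x,y)=\big(1+\eta\Lambda(x)^q+\eta\Lambda(y)^q\big)^{1/q}.
\]
Given twists $\cR_1,\dots,\cR_m$ and Borel functions $b_l\colon\R^d\to\R^d$ with finitely many values, define
\begin{equation}\label{eq:psi}
\Psi_{x,y}=\begin{cases}
\cR_m^{\ip{b_m(x),y-x}}\circ\dots\circ\cR_1^{\ip{b_1(x),y-x}},& c_1\le c_2,\ \max(|x|,|y|)\le R,\\
\text{identity},& c_1\le c_2,\ \max(|x|,|y|)>R,\\
\Sigma_{x,y},& c_1>c_2.
\end{cases}
\end{equation}
By \eqref{eq:comp}, the first case adds to the noise a drift that is linear in $y-x$ to leading order. In this sense it is a spring.

\subsubsection*{The coupling}
Let $X$ and $Y$ be exact or numerical trajectories. We drive $X$ by $W$ and $Y$ by the path $\tW$ defined, block by block, by
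\begin{equation}\label{eq:coupling}
\tW_{nT+\cdot}-\tW_{nT}=\Psi_{X_{nT},Y_{nT}}\big(W_{nT+\cdot}-W_{nT}\big),\qquad n=0,1,\dots
\end{equation}
Given the past at time $nT$, the right side has Wiener law. Thus $\tW$ is a Brownian motion, and each trajectory has exactly the law it would have if simulated alone. The map $W\mapsto\tW$ is a bijection with look-ahead $\tau$.

The map \eqref{eq:psi} reads only finitely many increments on a fixed dyadic grid. Suppose that a numerical grid with step $h$ refines this grid and contains $s_0$. Then the twists add a constant slope $v$ on each step. The inputs $(\Delta W,\Delta Z)$ of the order 1.5 scheme become $(\Delta W+hv,\Delta Z+h^2v/2)$, and the mirror simply reflects both. The cost of computing the slopes does not depend on $h$.

\section{Theoretical results}\label{sec:results}

Let $\cW_{q,T}(x,y)$ be the $L^q$-Wasserstein distance between $P_T(x,\cdot)$ and $P_T(y,\cdot)$. Its analogue with look-ahead $\tau$ is
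\[
\cW^\tau_{q,T}(x,y)=\inf_\Psi\|X_T(y,\Psi W)-X_T(x,W)\|_q\ \ge\ \cW_{q,T}(x,y),
\]
where $\Psi$ ranges over the bijections with look-ahead $\tau$ that preserve Wiener measure.

\begin{thm}[Any look-ahead is optimal to first order]\label{thm:first}
Let Assumptions~\ref{asm:reg} and \ref{asm:dis} hold. For all $\tau>0$, $q\in[2,\infty)$, integers $T\ge1$ and $x,z\in\R^d$,
\begin{equation}\label{eq:first}
\lim_{s\downarrow0}\frac{\cW^\tau_{q,T}(x,x+sz)}{s}
=\lim_{s\downarrow0}\frac{\cW_{q,T}(x,x+sz)}{s}
=\inf_{u\in\cU}\|J_Tz+\partial_uX_T\|_q .
\end{equation}
If $T\ge4$ and $|x|\le e^{\alpha T/2}$, this value is at most $C\Lambda(x)^2e^{-\lambda_*T}|z|$, where $C$ depends only on $q$ and the SDE.
\end{thm}

The last expression in \eqref{eq:first} is a convex minimisation problem. Its near-minimisers supply the coefficients $b_l$ in \eqref{eq:psi}.

\begin{thm}[Synchronisation]\label{thm:sync}
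Let Assumptions~\ref{asm:reg} and \ref{asm:dis} hold. For all $\tau>0$ and $q\in[2,\infty)$, the block length $T$ and the data in \eqref{eq:psi} can be chosen with the following property. There are $C,\lambda>0$ such that the exact solutions started from any $x,y$ and coupled by \eqref{eq:coupling} satisfy
\begin{equation}\label{eq:sync}
\Big\|\sup_{t\le s\le t+1}|X_s-Y_s|\Big\|_q\le Ce^{-\lambda t}\big(\Lambda(x)+\Lambda(y)\big)^\nu|x-y|,\qquad t\ge0.
\end{equation}
\end{thm}

A coupling is \emph{co-adapted} if both driving paths are Brownian motions in one filtration. This covers common noise, reflection coupling, and every measure-preserving bijection with look-ahead $0$.

\begin{thm}[Some look-ahead is necessary]\label{thm:zero}
Let $d=1$, let Assumptions~\ref{asm:reg} and \ref{asm:dis} hold, and suppose that $a(x)=2x$ on $[-1,1]$. For any co-adapted couplings of the solutions started from $0$ and from $y$, which may depend on $y$,
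\[
\liminf_{y\to0}\frac{\|X_t-Y_t\|_q}{|y|}\ge e^{t/3},\qquad t>0,\ q\ge2.
\]
\end{thm}

For this double well, the first-order cost grows exponentially in time when $\tau=0$ and decays exponentially for every $\tau>0$.

We turn to one-step schemes $\bX^h_t(x,w)$, defined for $t\in h\mathbb N_0$, where $h\le1$ is a power of two. Each step is a fixed Borel function of the current state and of the increments of $w$ during that step.

\begin{asm}[Strong order $r$ and bounded moments]\label{asm:scheme}
There are $r>0$ and $\kappa\ge1$ such that, for all $m,T\ge1$, there are $C,h_*>0$ with
\[
\Big\|\max_{nh\le T}|\bX^h_{nh}(x,W)-X_{nh}(x,W)|\Big\|_m\le C\Lambda(x)^\kappa h^r,\qquad
\sup_{n\ge0}\|\bX^h_{nh}(x,W)\|_m\le C\Lambda(x)^\kappa
\]
for all $x$ and all $h\le h_*$.
\end{asm}

The order 1.5 scheme used in \cite{HR} is
\[
x\mapsto x+ha(x)+\Delta W+Da(x)\Delta Z+\tfrac12h^2\cA a(x),\qquad \Delta W=W_h,\quad \Delta Z=\int_0^hW_s\dd s.
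\]

\begin{lemma}\label{lem:scheme}
If $a$ also has bounded continuous third derivatives, the order 1.5 scheme satisfies Assumption~\ref{asm:scheme} with $r=3/2$.
\end{lemma}

\begin{thm}[Strong convergence for all time]\label{thm:strong}
Let Assumptions~\ref{asm:reg}--\ref{asm:scheme} hold, and take the data of Theorem~\ref{thm:sync}, which do not depend on the scheme. There are $C,\kappa',h_0>0$ with the following property. Let $\bX$ and $\bY$ start from $x$ and $y$, use steps $h'\le h\le h_0$ respectively, and be coupled by \eqref{eq:coupling}. Here $h'=0$ stands for the exact solution. Then
\[
\|\bX_t-\bY_t\|_q\le C\big(\Lambda(x)+\Lambda(y)\big)^{\kappa'}\big(h^r+e^{-\lambda t}|x-y|\big),\qquad t\in h\mathbb N_0.
\]
\end{thm}

As in \cite{HR}, we consider Lipschitz payoffs and indicators. We call $\ind_G$ \emph{regular} if $G$ is a Borel set and the $\varepsilon$-neighbourhood of $\partial G$ has volume $\cO(\varepsilon)$ as $\varepsilon\to0$. We charge unit cost for arithmetic, for random draws, and for evaluating $\varPhi$, the derivatives of $a$ up to order two, and the fixed functions in \eqref{eq:psi}. The data in \eqref{eq:psi} are chosen once and do not depend on the tolerance.

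\begin{thm}[MLMC variance and complexity]\label{thm:mlmc}
Let Assumptions~\ref{asm:reg} and \ref{asm:dis} hold, let $a$ have bounded continuous third derivatives, and fix $x_0$, $\tau$ and $q$. Couple order 1.5 trajectories $\bX,\bY$ from $x_0$, with steps $h/2$ and $h$, as in Theorem~\ref{thm:strong}. For all sufficiently small $h$,
\[
\sup_{t\in h\mathbb N,\ t\ge1}\E|\varPhi(\bX_t)-\varPhi(\bY_t)|^2\le
\begin{cases}Ch^3,&\varPhi\text{ Lipschitz},\\ Ch^{\frac32\cdot\frac{q}{q+1}},&\varPhi\text{ a regular indicator}.\end{cases}
\]
In both cases, the coupling with $q=4$ yields an unbiased estimator of $\int\varPhi\dd\pi$ with mean square error at most $\epsilon^2$ at expected cost $\cO(\epsilon^{-2})$.
\end{thm}

No assumption on the density of the numerical solution is needed. All proofs are given in Section~\ref{sec:proofs}.

\section{Conclusion and future scope}\label{sec:conclusion}

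Under Assumptions~\ref{asm:reg} and \ref{asm:dis}, the only obstacle to a stable coupling without weights is strict causality. Any positive look-ahead removes it.

The results are qualitative in one respect. We do not bound the number of twists or the size of their coefficients, and we report no numerical experiments. The constants may be very large when $\tau$ is small, $d$ is large or mixing is slow. Their growth as $\tau\to0$ is a natural next question, and resembles the cost of approximate controllability of the heat equation. The rate $\lambda$ in Theorem~\ref{thm:sync} may also be smaller than $\lambda_*$.

State-dependent noise would require a replacement for Lemma~\ref{lem:window}, which translates solution paths. Superlinear drifts would require a replacement for Lemma~\ref{lem:back}.

\section{Theoretical proofs}\label{sec:proofs}

We work on Wiener space with its natural filtration $(\cF_t)$. Constants $C$ may change from line to line.

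\subsubsection*{Preliminary estimates}
The Gaussian Poincar\'e inequality \cite{Pis} states that
\begin{equation}\label{eq:poinc}
\|F-\E F\|_p\le C_p\big\||\nabla F|\big\|_p
\end{equation}
for a standard Gaussian vector, with $C_p$ independent of the dimension. By truncation, it holds for every locally Sobolev $F$ with gradient in $L^p$. It extends to Wiener space, with the gradient taken in $H$.

Let $v$ be adapted with $|v|_H\le K$, and put $\mathcal E=\exp(-\int\ip{\dot v,\mathrm{d}W}-\frac12|v|_H^2)$. H\"older's inequality and Girsanov's theorem give
\begin{equation}\label{eq:shift}
\E|F(W+v)|\le\big(\E[\mathcal E|F(W+v)|^p]\big)^{1/p}\big(\E\,\mathcal E^{-q/p}\big)^{1/q}\le e^{CK^2}\|F\|_p .
\end{equation}
This yields a Harnack inequality, as in \cite{ATW}. For $t\le1$, the path $X_s(y)+(1-s/t)(y'-y)$ starts at $y'$ and ends at $X_t(y)$. It solves \eqref{eq:sde} with noise $W+v$, where $v$ is adapted and $|v|_H\le C|y-y'|/\sqrt t$. Hence
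\[
(P_t|f|(y))^p\le e^{C|y-y'|^2/t}P_t|f|^p(y').
\]
Integrate over $|y'|\le1$ against $P_{2\sigma-t}(x',\mathrm{d}y')$. For each $x'\in\R^d$ and $t_*>0$, we obtain
\begin{equation}\label{eq:growth}
P_t|f|(y)\le Ce^{C|y|^2}\big(P_{2\sigma}|f|^p(x')\big)^{1/p},\qquad t_*\le t\le 3\sigma/2,\ y\in\R^d.
\end{equation}

Let $\cS(x')$ be the space of $f\in W^{1,p}_{\mathrm{loc}}(\R^d)$ with $f,|\nabla f|\in L^p(P_{2\sigma}(x',\cdot))$. Cut-off and mollification show that $C_c^\infty$ is dense in it. For $f\in C_c^\infty$,
\begin{equation}\label{eq:inter}
\nabla P_\sigma f(y)=\E\big[J_\sigma^\top\nabla f(X_\sigma(y))\big].
\end{equation}
By \eqref{eq:growth}, both $P_\sigma f$ and the right side converge locally uniformly under approximation in $\cS(x')$. So $P_\sigma f$ is $C^1$, and \eqref{eq:inter} holds, for all $f\in\cS(x')$.

\subsubsection*{Three lemmas}
The first lemma concerns a single window with no past.

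\begin{lemma}[One window]\label{lem:window}
Let $X=X(x')$ on $[0,2\sigma]$, and let $\zeta\in L^p(\cF_{2\sigma};\R^d)$. Suppose that $\E\ip{\zeta,\partial_{u_\psi}X_{2\sigma}}=0$ for every dyadic partition of $[0,2\sigma]$, all $i\ne j$ and all $\psi\in C_c^\infty((0,1)^N)$, with $u_\psi$ as in \eqref{eq:gen}. Then $\zeta=\nabla f(X_{2\sigma})$ almost surely for some $f\in\cS(x')$.
\end{lemma}

\begin{proof}
Write $S=2\sigma$. Define $G\in L^p(\Prob;H)$ by $\dot G_s=J_{s,S}^\top\zeta$, so that $\ip{\zeta,\partial_uX_S}=\ip{G,u}_H$.

\emph{Step 1: $G$ is a gradient.} Fix a partition and put $G_l(\xi)=\E[\ip{G,e_l}_H\mid\xi]$. By \eqref{eq:gen}, the hypothesis reads
\[
\int\big(G_i\,\partial_{\xi_j}\psi-G_j\,\partial_{\xi_i}\psi\big)\prod_{l\ne i,j}\varphi(\xi_l)\dd\xi=0 .
\]
Thus $\partial_jG_i=\partial_iG_j$ as distributions on $\R^N$. Hence $(G_l)$ is the gradient of a locally Sobolev function. By \eqref{eq:poinc} this function is in $L^p$, and we normalise it to have mean zero.

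Along the uniform dyadic partitions, $\sum_lG_le_l\to G$ in $L^p(\Prob;H)$. By \eqref{eq:poinc}, the potentials converge in $L^p$ to some $F$. After cut-off and mollification, we obtain smooth, compactly supported functions $F_n$ of finitely many increments with $F_n\to F$ and $\nabla F_n\to G$ in $L^p$.

\emph{Step 2: translating the solution.} For $\phi\in H$ and $0\le s\le1$, put
\[
\Theta_sw=w+s\phi-\int_0^{\cdot}\big(a(X_t+s\phi_t)-a(X_t)\big)\dd t .
\]
Then $X(x',\Theta_sw)=X+s\phi$. Both $\Theta_sW-W$ and $\partial_s\Theta_sW$ are adapted, with $H$-norm at most $C|\phi|_H$. Differentiating the identity $X_S(x',\Theta_sw)=X_S+s\phi_S$ gives
\[
\ip{G(\Theta_sw),\partial_s\Theta_sw}_H=\ip{\zeta(\Theta_sw),\phi_S}.
\]
Apply the fundamental theorem of calculus to $s\mapsto F_n(\Theta_sW)$, and pass to the limit in $L^1$ using \eqref{eq:shift}. The map $w\mapsto X(x',w)$ is a homeomorphism, so we may regard $F$ and $\zeta$ as Borel functions of the solution path. The result is
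\begin{equation}\label{eq:translate}
F(X+\phi)-F(X)=\int_0^1\ip{\zeta(X+s\phi),\phi_S}\dd s\quad\text{almost surely.}
\end{equation}

\emph{Step 3: only the endpoint matters.} By Girsanov's theorem, the law of $X$ is equivalent to that of Brownian motion started at $x'$. Under the latter law, split the path into its endpoint $y$ and an independent Brownian bridge $B$. Use \eqref{eq:translate} with $\phi$ a rational multiple of a Schauder function of the bridge, so that $\phi_S=0$. It shows that $F$ does not depend on any single Schauder coefficient of $B$. These coefficients are independent, so Kolmogorov's zero-one law gives $F=f(y)$ almost everywhere. Here $f\in L^p(P_S(x',\cdot))$.

Next take $\phi_t=tb/S$ with $b\in\R^d$. Integrating \eqref{eq:shift} over $b$ in a ball shows that $\zeta(B,\cdot)$ is locally integrable for almost every $B$. For almost every $B$ and all rational $b$, identity \eqref{eq:translate} says that
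\[
f(y+b)-f(y)=\int_0^1\ip{\zeta(B,y+sb),b}\dd s\quad\text{for almost every }y.
\]
Hence $\zeta(B,\cdot)$ is the weak gradient of $f$. This gives $\zeta=\nabla f(X_S)$ and $f\in\cS(x')$.
\end{proof}

The second lemma uses the classical Dirichlet quotient method \cite{AN,Poon}. We give the proof because both the drift and the solutions are unbounded.

\begin{lemma}[Backward uniqueness]\label{lem:back}
Let $f\in L^p(P_{2\sigma}(x',\cdot))$ and $\tilde f\in L^p(P_{2\sigma}(x'',\cdot))$. If $P_\sigma f=P_\sigma\tilde f$ on $\R^d$, then $f=\tilde f$ almost everywhere.
\end{lemma}

\begin{proof}
Put $v(t,\cdot)=P_tf-P_t\tilde f$. By \eqref{eq:growth}, $v$ is a locally uniform limit of classical solutions of $\partial_tv=\cA v$ on $0<t<3\sigma/2$. It is therefore a classical solution.

Suppose that $v(t_*,\cdot)\not\equiv0$ for some $t_*\in(0,\sigma)$. Let $t^*\le\sigma$ be the first later time at which $v$ vanishes identically. Combine \eqref{eq:growth} with interior Schauder estimates on cylinders of radius proportional to $1/\Lambda(y)$. This bounds $v$, $\partial_tv$, $\nabla v$ and $D^2v$ by $Ce^{K|y|^2}$ on $[t_*,t^*]$, for some $K>0$.

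On a sufficiently short interval ending at $t^*$, choose $A(t)\ge4K$ with $A'=A^2+2$. The function $g=e^{-A|y|^2/2}v$ and its corresponding derivatives have Gaussian decay, which justifies the integrations by parts below. A computation gives
\[
\partial_tg=-\mathcal Hg+b\cdot\nabla g+(1+A\beta+Ad/2)\,g,\qquad \mathcal H=-\tfrac12\Delta+Q,
\]
where
\[
b=a+Ay,\qquad Q=1+|y|^2+A\big(\beta-\ip{y,a(y)}\big)\ge1+|y|^2 .
\]
Note that $Db$ is bounded and that $|\partial_tQ|+|b\cdot\nabla Q|\le CQ$.

For $t<t^*$ in this interval, put $m=\int g^2>0$ and $\mathcal N=m^{-1}\int(\frac12|\nabla g|^2+Qg^2)$. Since $\int(\mathcal Hg-\mathcal Ng)g=0$,
\begin{align*}
m\mathcal N'&=\int\partial_tQ\,g^2+2\int(\mathcal Hg-\mathcal Ng)\,\partial_tg\\
&=\int\partial_tQ\,g^2-2\int(\mathcal Hg-\mathcal Ng)^2+\int\Big(\ip{\nabla g,Db\,\nabla g}-\tfrac12\dv b\,|\nabla g|^2\Big)\\
&\qquad-\int\big(b\cdot\nabla Q+(Q-\mathcal N)\dv b\big)g^2\ \le\ Cm\mathcal N .
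\end{align*}
So $\mathcal N$ stays bounded as $t\uparrow t^*$. Since $m'\ge-(2\mathcal N+C)m$, we get $m(t^*)>0$, a contradiction. Thus $P_tf=P_t\tilde f$ for all $t\in(0,\sigma]$.

By martingale convergence, $P_{1/n}f(X_{2\sigma-1/n})\to f(X_{2\sigma})$ almost surely when $X_0=x'$. The same holds for $\tilde f$ when $X_0=x''$. The two laws of $(X_s)_{\sigma\le s\le2\sigma}$ are equivalent, because $\rho_\sigma>0$. Hence $f=\tilde f$ almost everywhere.
\end{proof}

\begin{lemma}[Gradient estimate]\label{lem:grad}
There is $C$ such that, for all integers $T\ge4$, all $|x|\le e^{\alpha T/2}$ and all $f\in C_c^\infty(\R^d)$,
\[
|\nabla P_Tf(x)|\le C\Lambda(x)^2e^{-\lambda_*T}\|\nabla f(X_T(x))\|_p .
\]
\end{lemma}

\begin{proof}
Constants in this proof do not depend on $T$, $x$ or $f$. Put $K=4q(L+\lambda_*)$ and $m=1+2K/\alpha$. By \eqref{eq:mom}, there is a ball $B$ outside which $P_1\Lambda^m\le e^{-K}\Lambda^m$. Iterating this gives
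\begin{equation}\label{eq:tail}
\Prob\big(X_1(y),\dots,X_j(y)\notin B\big)\le Ce^{-Kj}\Lambda(y)^m .
\end{equation}

Call $(y,t)$ \emph{good} if $y\in B$ and $t\ge1$, or if $y=x$ and $t\ge T/2$. For a good pair, \eqref{eq:mom} gives $\E\Lambda(X_{t-1}(y))^m\le C$. Therefore $\rho_t(y,\cdot)\ge1/C$ on $B$. Let $\bar f$ be the Lebesgue average of $f$ over $B$. The lower bound on the density gives $|\bar f-P_tf(y)|\le C\|f(X_t(y))-P_tf(y)\|_p$. With \eqref{eq:poinc}, we obtain for good pairs
\begin{equation}\label{eq:local}
\|f(X_t(y))-\bar f\|_p\le Ce^{Lt}\|\nabla f(X_t(y))\|_p .
\end{equation}

Let $X=X(x)$, let $|z|=1$, and put $M=\int_0^1\ip{J_sz,\mathrm{d}W_s}$. This variable has mean zero and bounded moments of every order. The Bismut--Elworthy--Li formula \cite{EL} gives
\[
\ip{z,\nabla P_Tf(x)}=\E\big[M(f(X_T)-\bar f)\big].
\]
For $t\ge1$, the signed measure $\E[M;X_t\in\cdot\,]$ equals $\E[M(P_{t-1}(X_1,\cdot)-\pi)]$. By \eqref{eq:mix}, its total variation is at most $C\Lambda(x)^2e^{-\lambda_*t}$. For $t\ge2$ its density obeys the same bound, since $\rho_1$ is bounded. Hence
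\begin{equation}\label{eq:score}
|\E[M\mid X_t]|\le C\Lambda(x)^2e^{-\lambda_*t}\quad\text{on }\{X_t\in B\},\qquad t\ge T/2.
\end{equation}

Put $n=\lfloor T/2\rfloor$. For $1\le k\le n$, let $A_k$ be the event that $k$ is the least positive integer with $X_{T-k}\in B$. Let $A_\infty$ be the complement of their union. By \eqref{eq:tail}, $\Prob(A_k)\le Ce^{-Kk}$ and $\Prob(A_\infty)\le Ce^{-KT/2}$.

On $A_k$, the Markov property lets us replace $M$ by $\E[M\mid X_{T-k}]$. Then \eqref{eq:score}, H\"older's inequality, and \eqref{eq:local} applied conditionally on $X_{T-k}$ give
\[
\big|\E[M(f(X_T)-\bar f)\ind_{A_k}]\big|\le C\Lambda(x)^2e^{-\lambda_*(T-k)}e^{-Kk/q}e^{Lk}\|\nabla f(X_T)\|_p .
\]
For the remaining event,
\[
\big|\E[M(f(X_T)-\bar f)\ind_{A_\infty}]\big|\le\|M\|_{2q}\,\Prob(A_\infty)^{1/(2q)}\,Ce^{LT}\|\nabla f(X_T)\|_p .
\]
By the choice of $K$, these bounds sum to the claim.
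\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:first}}
Let $\Gamma^*$ be the infimum in \eqref{eq:first}, and put
\[
\Gamma=\sup\big\{\ip{z,\nabla P_Tf(x)}:f\in C_c^\infty,\ \|\nabla f(X_T)\|_p\le1\big\}.
\]
For $u=\sum_l\theta_lu_l\in\cU$, compose the corresponding twists with times $s\theta_l$, even windows first. By \eqref{eq:taylor} and \eqref{eq:comp}, $\limsup_{s\downarrow0}\cW^\tau_{q,T}/s\le\Gamma^*$.

For $f\in C_c^\infty$, Taylor's formula and H\"older's inequality give
\[
P_Tf(x+sz)-P_Tf(x)\le\|\nabla f(X_T)\|_p\,\cW_{q,T}+C_f\cW_{q,T}^2 .
\]
Since $\cW_{q,T}\le e^{LT}s|z|$, we get $\liminf_{s\downarrow0}\cW_{q,T}/s\ge\Gamma$. It remains to prove $\Gamma^*\le\Gamma$. The last assertion of the theorem then follows from Lemma~\ref{lem:grad}.

\emph{Step 1: duality.} By the Hahn--Banach theorem, there is $\zeta\in L^p(\cF_T;\R^d)$ with
\[
\|\zeta\|_p\le1,\qquad \E\ip{\zeta,J_Tz}=\Gamma^*,\qquad \E\ip{\zeta,\partial_uX_T}=0\quad(u\in\cU).
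\]
Put $\zeta_k=\E[J_{t_k,T}^\top\zeta\mid\cF_{t_k}]$. Then
\begin{equation}\label{eq:adjoint}
\zeta_k=\E\big[J_{t_k,t_{k+1}}^\top\zeta_{k+1}\mid\cF_{t_k}\big].
\end{equation}
The field $u_\psi$ of a twist in $I_k$ is $\cF_{t_k}$-measurable, and $\dot u_\psi$ vanishes outside $I_k$. Hence $\partial_{u_\psi}X_T=J_{t_k,T}\,\partial_{u_\psi}X_{t_k}$, and
\begin{equation}\label{eq:annih}
\E\ip{\zeta_k,\partial_{u_\psi}X_{t_k}}=0 .
\end{equation}

\emph{Step 2: each window separately.} For a fixed partition and fixed $i,j$, the left side of \eqref{eq:annih} is a distribution in $\psi$ on $(0,1)^N$. There is a mollifier of the form \eqref{eq:stream}, and its translates and dilates have the same form. The mollifications of this distribution therefore vanish. So \eqref{eq:annih} holds for all $\psi\in C_c^\infty((0,1)^N)$.

Take $\psi=\psi_1\psi_2$, where $\psi_1$ depends on the increments before $I_k$ and $\psi_2$ on those in $I_k$. Then $u_\psi=\psi_1u_{\psi_2}$. Both $\psi_1$ and the partition of $[0,t_{k-2}]$ are arbitrary, so
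\[
\E\big[\ip{\zeta_k,\partial_{u_{\psi_2}}X_{t_k}}\mid\cF_{t_{k-2}}\big]=0 .
\]
There are countably many partitions of $I_k$, and for each a countable dense family of $\psi_2$ suffices. Thus Lemma~\ref{lem:window} applies for almost every fixed past $\omega=W|_{[0,t_{k-2}]}$. It gives $f_k^\omega\in\cS(X_{t_{k-2}}(\omega))$ such that
\begin{equation}\label{eq:past}
\zeta_k=\nabla f_k^\omega(X_{t_k})\quad\text{almost surely, given }\omega .
\end{equation}

\emph{Step 3: removing the past.} We show by induction on $k$ that $\zeta_k=\nabla f_k(X_{t_k})$ for a \emph{deterministic} $f_k\in W^{1,p}_{\mathrm{loc}}$. For $k=2$ there is no past, and this is \eqref{eq:past}.

Suppose it holds for $k$, and let $\omega=W|_{[0,t_{k-1}]}$. Insert \eqref{eq:past} for $k+1$ into \eqref{eq:adjoint} and use \eqref{eq:inter}. For almost every $\omega$,
\[
\nabla P_\sigma f_{k+1}^\omega(X_{t_k})=\nabla f_k(X_{t_k})\quad\text{almost surely, given }\omega .
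\]
Given $\omega$, the point $X_{t_k}$ still has a positive density. This is where the overlap of the windows is used. It follows that $\nabla P_\sigma f_{k+1}^\omega=\nabla f_k$ almost everywhere on $\R^d$.

For any two pasts $\omega,\omega'$ outside a null set, $P_\sigma f_{k+1}^\omega-P_\sigma f_{k+1}^{\omega'}$ is therefore constant. By Lemma~\ref{lem:back}, $f_{k+1}^\omega-f_{k+1}^{\omega'}$ is constant almost everywhere. Fix one such $\omega'$ and put $f_{k+1}=f_{k+1}^{\omega'}$. By \eqref{eq:past} and Fubini's theorem, this completes the induction.

\emph{Step 4: conclusion.} At $t_k=T$ we obtain $\zeta=\nabla f(X_T)$ with $f\in W^{1,p}_{\mathrm{loc}}$. Truncate the values of $f$, cut off in space and mollify. This gives $g_n\in C_c^\infty$ with $\nabla g_n(X_T)\to\zeta$ in $L^p$. Hence
\[
\Gamma^*=\lim_n\E\ip{\nabla g_n(X_T),J_Tz}=\lim_n\ip{z,\nabla P_Tg_n(x)}\le\Gamma .
\]
This proves the theorem. \qed

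\subsubsection*{Proof of Theorem~\ref{thm:sync}}
Put $c=\min(c_1,c_2)$, and on one block write $X=X(x,W)$ and $Y=X(y,\Psi_{x,y}W)$. We choose the data so that, for some $\theta<1$ and all $x,y$,
\begin{equation}\label{eq:block}
\|c(X_T,Y_T)\|_q\le\theta\,c(x,y),\qquad \Big\|\sup_{t\le T}|X_t-Y_t|\Big\|_q\le Cc(x,y).
\end{equation}
Conditioning at the times $nT$ and using $c\le c_1$ then gives \eqref{eq:sync}.

Put $\gamma=\min(\alpha/2,\lambda_*/4)$, $\nu=1+(L+1)/\gamma$ and $R=e^{\gamma T}$. The remaining data are chosen in the order $T$, twists, $\delta$, $s_0$, $\eta$. Since $\Psi_{x,y}W$ is a Brownian motion, \eqref{eq:mom} gives
\begin{equation}\label{eq:weights}
\|\Lambda(X_T)^\nu+\Lambda(Y_T)^\nu\|_{2q}\le C+Ce^{-\alpha\nu T}\big(\Lambda(x)^\nu+\Lambda(y)^\nu\big).
\end{equation}
Here and in Steps 1 and 2, $C$ does not depend on $T$.

\emph{Step 1: far from the origin.} Suppose that $\max(|x|,|y|)>R$ and the noise is common. Then $|X_T-Y_T|\le e^{LT}|x-y|$. The right side of \eqref{eq:weights} is at most $Ce^{-\gamma\nu T}(\Lambda(x)^\nu+\Lambda(y)^\nu)$. Hence
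\[
\|c_1(X_T,Y_T)\|_q\le Ce^{-T}c_1(x,y).
\]

\emph{Step 2: close pairs in the ball.} Apply Theorem~\ref{thm:first} with exponent $2q$. For each $|x|\le R$ and each coordinate vector $z$, there is $u\in\cU$ with
\[
\|J_Tz+\partial_uX_T\|_{2q}<Ce^{-\lambda_*T/2}.
\]
For fixed $u$, the left side is continuous in $x$. By compactness, finitely many choices of $u$ cover the ball $|x|\le R$. Extending linearly in $z$, we obtain finitely many twists with fields $u_l$, and piecewise constant $b_l$, such that $u=\sum_l\ip{b_l(x),z}u_l$ satisfies
\[
\|J_Tz+\partial_uX_T\|_{2q}\le Ce^{-\lambda_*T/2}|z|,\qquad |x|\le R,\ z\in\R^d.
\]
Take $z=y-x$. By \eqref{eq:taylor} and \eqref{eq:comp}, the remainder is at most $C'|z|^2$ for $|z|\le1$, where $C'$ depends on $T$, the twists and the $b_l$. Choose $\delta\le1$ with $C'\delta\le e^{-\lambda_*T/2}$.

For $|x|,|y|\le R$, the right side of \eqref{eq:weights} is at most $C$. If also $|x-y|\le\delta$, H\"older's inequality gives
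\[
\|c_1(X_T,Y_T)\|_q\le Ce^{-\lambda_*T/2}c_1(x,y).
\]

Fix $T\ge4$ so large that the factors in Steps 1 and 2 are at most $1/2$. Put $V(x,y)=\Lambda(x)^q+\Lambda(y)^q$. By \eqref{eq:mom}, we may also require
\begin{equation}\label{eq:lyap}
\E V(X_T,Y_T)\le\tfrac12V(x,y)+C_0 .
\end{equation}
For every $\eta\le1$, we have $c_2(x,y)\le\Lambda(x)+\Lambda(y)$. So $c_1\le c_2$ implies $|x-y|\le\delta$. This proves the first bound in \eqref{eq:block} whenever $c_1(x,y)\le c_2(x,y)$.

\emph{Step 3: separated pairs.} Suppose that $c_1(x,y)>c_2(x,y)$, so that the mirror is used and $c^q=1+\eta V$. If $V(x,y)\ge4C_0$, then \eqref{eq:lyap} gives
\[
\E c(X_T,Y_T)^q\le1+\tfrac34\eta V(x,y)\le\frac{1+3\eta C_0}{1+4\eta C_0}\,c(x,y)^q .
\]
If $V(x,y)<4C_0$, consider the event
\[
\sup_{t\le T}\Big|W_t-\frac{t\wedge s_0}{2s_0}(y-x)\Big|\le s_0 .
\]
On this event both solutions are bounded on $[0,T]$, uniformly in $s_0$, and
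\[
Y_{s_0}-X_{s_0}=y-x-2\ip{W_{s_0},\mathbf n}\mathbf n+\cO(s_0)=\cO(s_0).
\]
The noise increments agree after $s_0$, so $c_1(X_T,Y_T)\le Cs_0/\delta$. Fix $s_0$ so that this is at most $1/2$. By the Cameron--Martin formula, the event has probability at least some $p_0>0$, uniformly over these $x,y$. Choose $\eta=\min(1,p_0/(12C_0))$. Then
\[
\E c(X_T,Y_T)^q\le1-p_0/2+3\eta C_0\le(1-p_0/4)\,c(x,y)^q .
\]
This proves the first bound in \eqref{eq:block} in all cases.

For the second bound, suppose first that $c_1\le c_2$. Then $|\Psi_{x,y}w-w|_H\le C|x-y|$, so $\sup_t|X_t-Y_t|\le C|x-y|\le Cc_1$. If $c_1>c_2$, use $\|\sup_t(|X_t|+|Y_t|)\|_q\le C(\Lambda(x)+\Lambda(y))\le Cc_2$. \qed

\subsubsection*{Proof of Theorem~\ref{thm:zero}}
It suffices to take $q=2$. We first recall why common noise is optimal, following the verification argument of \cite{BT}. The function $v(t,x,y)=\E|X_t(x)-X_t(y)|^2$ is $C^{1,2}$, with derivatives of polynomial growth, and solves the Kolmogorov equation of the pair driven by common noise. Moreover,
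\[
\partial_x\partial_yv=-2\E[J_t(x)J_t(y)]<0 .
\]
For a co-adapted coupling with correlation $\varrho_s\le1$, the process $v(t-s,X_s,Y_s)$ has drift $(\varrho_s-1)\partial_x\partial_yv\ge0$. So $\E|X_t-Y_t|^2\ge v(t,0,y)$. Also $v(t,0,y)/y^2\to\E J_t(0)^2$ as $y\to0$.

The function $g(x)=e^{-2x^2}\cos(\pi x/2)$ vanishes at $\pm1$. On $[-1,1]$ it satisfies $0\le g\le g(0)=1$ and $\cA g\ge-(2+\pi^2/8)g$. By optional stopping, $X(0)$ stays in $(-1,1)$ up to time $t$ with probability at least $e^{-(2+\pi^2/8)t}$. On that event $J_t=e^{2t}$. Therefore $\E J_t(0)^2\ge e^{(2-\pi^2/8)t}\ge e^{2t/3}$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:scheme}}
Let $\underline t$ be the last grid point not exceeding $t$. Interpolate the scheme by $\mathrm{d}\bX_t=B_t\dd t+\mathrm{d}W_t$, where
\[
B_t=a(\bX_{\underline t})+Da(\bX_{\underline t})(W_t-W_{\underline t})+(t-\underline t)\cA a(\bX_{\underline t}).
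\]
Both $a$ and $\cA a$ grow at most linearly. So on $[0,T]$ we have $\|\bX_t\|_m\le C\Lambda(x)$ and $\|\bX_t-\bX_{\underline t}\|_m\le C\Lambda(x)h^{1/2}$. By It\^o's formula,
\[
a(\bX_t)-B_t=\int_{\underline t}^t\big(Da(\bX_s)-Da(\bX_{\underline t})\big)\dd W_s+\int_{\underline t}^t\big(Da(\bX_s)B_s+\tfrac12\Delta a(\bX_s)-\cA a(\bX_{\underline t})\big)\dd s .
\]
Both integrands have $L^m$-norm at most $C\Lambda(x)^2h^{1/2}$. Integrated over one step, the first term gives martingale differences of size $\cO(\Lambda(x)^2h^2)$, and the second gives $\cO(\Lambda(x)^2h^{5/2})$. The inequalities of Burkholder and Gronwall then give the error bound with $r=3/2$ and $\kappa=2$.

The cruder estimate $\|a(\bX_t)-B_t\|_m\le C\Lambda(x)h^{1/2}$ and \eqref{eq:mom} give
\[
\|\Lambda(\bX_1)\|_m\le(e^{-\alpha}+Ch^{1/2})\Lambda(x)+C_m .
\]
For small $h$, iteration bounds the moments uniformly in time. \qed

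\subsubsection*{Proof of Theorem~\ref{thm:strong}}
The function $c$ satisfies
\[
|c(x,y)-c(x',y')|\le C\big(|x-x'|+|y-y'|\big)\big(\Lambda(x)+\Lambda(y)+\Lambda(x')+\Lambda(y')\big)^\nu .
\]
On block $n$, let $X',Y'$ be the exact solutions started from $\bX_{nT},\bY_{nT}$ and driven by the same two paths as $\bX,\bY$. Given $\cF_{nT}$, each of these paths is a Brownian motion. So Assumption~\ref{asm:scheme} bounds $\bX-X'$ and $\bY-Y'$, while \eqref{eq:block} applies to $(X',Y')$.

Both $\bX$ and $\bY$ have their uncoupled laws, so their moments are bounded uniformly in time. Only finitely many moments are needed, and this determines $h_0$. H\"older's inequality gives, for some $\kappa'\ge\nu$,
\[
\|c(\bX_{(n+1)T},\bY_{(n+1)T})\|_q\le\theta\|c(\bX_{nT},\bY_{nT})\|_q+C\big(\Lambda(x)+\Lambda(y)\big)^{\kappa'}h^r .
\]
Sum this recursion. For times inside a block, use the second bound in \eqref{eq:block} and Assumption~\ref{asm:scheme} once more. \qed

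\subsubsection*{Proof of Theorem~\ref{thm:mlmc}}
The Lipschitz bound follows from Lemma~\ref{lem:scheme} and Theorem~\ref{thm:strong}. For indicators we use the usual boundary-layer argument, as in \cite{HR}. By Theorem~\ref{thm:strong} with $h'=0$, the variable $\bX_t$ can be coupled to $X_t(x_0)$ with $L^q$-error $Ch^{3/2}$. For $t\ge1$, the density of $X_t(x_0)$ is at most $\sup\rho_1$. Hence
\[
\Prob\big(\operatorname{dist}(\bX_t,\partial G)\le\varepsilon\big)\le C\varepsilon+C(h^{3/2}/\varepsilon)^q .
\]
Outside this event, $\ind_G(\bX_t)\ne\ind_G(\bY_t)$ forces $|\bX_t-\bY_t|>\varepsilon$. This has probability at most $C(h^{3/2}/\varepsilon)^q$. Take $\varepsilon=h^{3q/(2q+2)}$.

For the complexity, we use increasing horizons as in \cite{GMSVZ}. Take $q=4$, a sufficiently small $h_0$, steps $h_\ell=2^{-\ell}h_0$, and an integer $n_0$ with $e^{-\lambda n_0}\le2^{-3/2}$. Let $Z_0=\varPhi(\bX^{h_0}_{n_0})$. For $\ell\ge1$, run the scheme with step $h_\ell$ from $x_0$ for a time $n_0$. Then couple it, for a further time $\ell n_0$, with the scheme with step $h_{\ell-1}$ started from $x_0$. Let $Z_\ell$ be the fine payoff minus the coarse payoff.

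By Theorem~\ref{thm:strong}, the two endpoints are within $C2^{-3\ell/2}$ in $L^4$. By the same theorem, applied with an exact solution started from $\pi$, the fine endpoint can be coupled to a sample of $\pi$ with the same error. The argument above therefore gives, for both classes of payoffs,
\[
\E Z_\ell^2\le C2^{-6\ell/5},\qquad \sum_{j\le\ell}\E Z_j=\E\varPhi\big(\bX^{h_\ell}_{(\ell+1)n_0}\big)\longrightarrow\int\varPhi\dd\pi .
\]
One sample of $Z_\ell$ costs $\cO((\ell+1)2^\ell)$. Following \cite{RG}, draw a level $\ell$ with probability $p_\ell\propto2^{-11\ell/10}$ and return $Z_\ell/p_\ell$. This estimator is unbiased. Its second moment $\sum_\ell\E Z_\ell^2/p_\ell$ and its expected cost are both finite. Averaging $\cO(\epsilon^{-2})$ independent copies completes the proof. \qed

\end{document}
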